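# On the Quantum Complexity of $\ell_1$-Constrained Learning with General Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum computer can fit a sparse linear predictor without reading most of its $d$ features. For least squares over the unit $\ell_1$ ball, the cost is known to grow like $\sqrt d$ (Chen and de Wolf, 2023). This work determines the cost for other convex losses and for every radius $B$, up to logarithmic factors and in high dimension. Reaching excess loss $\varepsilon$ takes quantum time $\tilde\Theta(\sqrt d\,B^2/\varepsilon^{3/2})$ for logistic regression, and $\tilde\Theta(\sqrt d\,B^2/\varepsilon^{2})$ for support vector machines and least absolute deviations. One algorithm attains these rates and also adapts to the noise level $\sigma$. It solves well-conditioned $k$-sparse linear regression in time $\tilde O(k\sqrt d\,(1+\sigma/\sqrt\varepsilon))$, which is optimal when $\sigma^2\ge64\varepsilon$. The main tool is a quantum sampler that serves adaptive requests to a changing Gibbs distribution at the price of one non-adaptive batch.

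## 1 Introduction

The $\ell_1$ constraint, popularized by the Lasso (Tibshirani, 1996), is a standard way to learn from a very large set of features. It is combined with the squared loss for regression, with the logistic or hinge loss for classification, and with the absolute loss for robustness. In each case a near-optimal predictor needs only a few features, and most of the work goes into finding them.

This makes the problem a natural target for quantum search. For the squared loss and radius $B=1$, Chen and de Wolf (2023) give an algorithm with running time $\tilde O(\sqrt d/\varepsilon^2)$ and a lower bound of $\Omega(\sqrt d/\varepsilon^{3/2})$. Quadratic savings in $d$ have since been obtained for related problems (Doriguello et al., 2023; Lim et al., 2024; He and Lui, 2025).

However, the dimension is only one of the parameters. The radius controls how many features the predictor can use, and rescaling the algorithm above to radius $B$ costs $\tilde O(\sqrt d\,B^4/\varepsilon^2)$. For the logistic and hinge losses we know of no matching bounds. The obstacle is shared by most iterative methods. A classical algorithm stores a score for every feature and updates it cheaply. A quantum algorithm that runs in time $o(d)$ cannot store these scores, so it recomputes them inside every search. On the other hand, a completed search certifies that each feature it did not return had a low score. This leads to the following hypothesis:

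> *Certificates left by earlier searches can replace stored scores, so that selecting features adaptively costs no more than selecting all of them at once.*

We prove this for multiplicative weights and derive three results.

- First, we give a sampler for a Gibbs distribution on $n$ items whose scores move by a total of $W$. It answers $T$ adaptive requests in time $\tilde O(W\sqrt{nT}+WT)$, plus polylogarithmic time per update (Theorem 1).

- Second, we minimize any smooth or Lipschitz convex loss over the $\ell_1$ ball (Theorem 2 and Corollary 1). The leading term of the running time is $\sqrt{dKN}$, where $K$ is the usual sparsity bound and $N$ is the usual sample size for the problem. Restarting the algorithm solves sparse linear regression (Theorem 3).

- Third, we prove matching query lower bounds for the logistic, hinge, absolute and squared losses, and for sparse linear regression (Theorem 4).

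## 2 Related Works

**Quantum Algorithms for Sparse Learning.** The closest work is Chen and de Wolf (2023), who accelerate each Frank–Wolfe step with quantum minimum finding. We use their computational model, and our lower bounds use their idea of hiding slightly biased columns. Doriguello et al. (2023) compute the Lasso regularization path. Lim et al. (2024) speed up truncated online gradient descent for the logistic, hinge and squared losses. He and Lui (2025) study Frank–Wolfe with an oracle for the whole objective, and Liu and Ji (2025) reduce the dependence of regression on the number of examples. In our setting, one query reveals one entry of the data.

**Gibbs Sampling and Variable-Time Search.** Van Apeldoorn and Gilyén (2019) implement the game solver of Grigoriadis and Khachiyan (1995) with quantum Gibbs sampling. Bouland et al. (2023) formulate the dynamic sampling problem and solve $m\times n$ games in time $\tilde O(\sqrt{m+n}/\varepsilon^{5/2}+\varepsilon^{-3})$. Gao et al. (2023) reach the same leading term through the batch sampling of Hamoudi (2022). Our sampler relies on variable-time search (Ambainis, 2010), in the recursive form of Høyer et al. (2003) and Ambainis et al. (2023). It also uses the representation of sampling by Poisson processes and Gumbel variables (see Maddison et al., 2014). Discarding features on the basis of earlier computations is familiar from safe screening (El Ghaoui et al., 2012). The new ingredient is a screening rule whose squared cost can be amortized over an adaptive sequence of searches.

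## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $(a)_+=\max\{a,0\}$, and $\|u\|_m^2=\frac1m\sum_iu_i^2$ for $u\in\mathbb R^m$. The symbol $\tilde O$ hides factors polylogarithmic in the problem parameters.

### 3.1 Computational Model

The input matrix is accessed by quantum queries to its entries. The algorithm has a memory that it writes classically and reads in superposition (QRAM). Time counts queries, memory accesses, gates and classical operations. As in Chen and de Wolf (2023), real numbers have polylogarithmically many bits and rounding errors are suppressed. Our lower bounds count input queries only.

Besides phase estimation and amplitude amplification (Brassard et al., 2002), we use two known results.

**Fact 1** (Gilyén et al., 2019). *Suppose a circuit, controlled on $x$, sets a flag with probability $P(x)$. Then the controlled phase $|x\rangle\mapsto e^{\mathrm iP(x)}|x\rangle$ can be implemented to error $\delta$ at $\mathrm{polylog}(1/\delta)$ times the cost of that circuit.*

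**Fact 2** (Apers and de Wolf, 2022, based on Zhandry, 2012, and Christiani et al., 2015). *Query access to a uniformly random string, by a quantum algorithm making at most $q$ queries to it, can be simulated with QRAM in total time $\tilde O(q)$. The output distribution changes by at most any prescribed inverse polynomial in total variation.*

### 3.2 $\ell_1$-Constrained Learning

**Definition 1** ($\varepsilon$-minimizer). Let $X\in[-1,1]^{m\times d}$ have rows $x_1,\dots,x_m$, and let $\ell_1,\dots,\ell_m:\mathbb R\to\mathbb R$ be convex. Put
$$F(\theta)=\frac1m\sum_{i=1}^m\ell_i(\langle x_i,\theta\rangle),\qquad F^*=\min_{\|\theta\|_1\le B}F(\theta).$$
An *$\varepsilon$-minimizer* is a vector $\theta$ with $\|\theta\|_1\le B$ and $F(\theta)\le F^*+\varepsilon$, given as a classical list of its nonzero entries.

The logistic, hinge, absolute and squared losses are $\ln(1+e^{-y_ia})$, $(1-y_ia)_+$, $|a-y_i|$ and $\frac12(a-y_i)^2$, with $y_i=\pm1$ in the first two. We assume that $\ell_i$, and $\ell_i'$ where it exists, can be evaluated in time $\tilde O(1)$.

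## 4 An Amortized Quantum Algorithm for Dynamic Gibbs Sampling

This section constructs the sampler on which all our upper bounds rest. We start with the problem that it solves.

### 4.1 Dynamic Gibbs Sampling

**Definition 2** (Dynamic Gibbs sampling). A matrix $A\in[-1,1]^{m\times n}$ is given, and a score vector $s\in\mathbb R^n$ starts at $0$. A user issues two kinds of operations.

- An *update* $(i,c)$ adds $cA_{ij}$ to $s_j$ for every $j$. Its *weight* is $|c|$.
- A *request* asks for a fresh sample $j$, drawn with probability proportional to $e^{s_j}$.

Each operation may depend on all earlier answers. There are at most $M$ updates, of total weight at most $W\ge1$, and at most $T\ge1$ requests. These bounds are known in advance.

### 4.2 Existing Algorithms

Estimating one score to constant accuracy costs $\tilde O(W)$. Quantum rejection sampling therefore answers one request in time $\tilde O(W\sqrt n)$. If all $T\le n$ requests concern the same distribution, they can be answered together in time $\tilde O(W\sqrt{nT})$ (Hamoudi, 2022; Gao et al., 2023).

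One unit of weight changes the probabilities by only a constant factor. For $T\ge W$, existing methods exploit this by rebuilding their information about the distribution about $W$ times (Bouland et al., 2023; Gao et al., 2023). The leading cost is then $W\cdot W\sqrt{nT/W}$, which exceeds that of a single batch by a factor $\sqrt W$.

### 4.3 Adaptive Requests Provably Cost No More Than One Batch

Our sampler also works in batches, but each batch uses the outcomes of the earlier ones. It has four components.

**Perturbation.** A *scan* adds fresh Gumbel noise to the scores and subtracts a common offset. Call the resulting values at scan $t$ $v_j(t)$. A batch of samples can be extracted from the few columns with $v_j(t)\ge0$.

**Filter.** With budget $C$, we try to prove $v_j(t)<0$ in two ways. The first is to estimate $v_j(t)$ to accuracy $W/C$. The second is to estimate its recent increments to constant accuracy, and look for an earlier scan in which $j$ had a larger value and was still not returned.

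**Listing.** Variable-time search combines the filters of all budgets and lists the surviving columns.

**Pool.** Each batch is stored and adjusted by rejection sampling until it is used up or the scores have moved by more than one.

**Theorem 1** (Amortized Gibbs sampling). *For every $\delta\in(0,1)$, there is a quantum algorithm for dynamic Gibbs sampling with total running time*
$$\tilde O\big(W\sqrt{nT}+WT+M\big),$$
*with polylogarithmic dependence on $1/\delta$. For every user, the transcript is within total variation distance $\delta$ of the transcript produced by an exact sampler.*

*Main challenge and key ideas of the proof.* Variable-time search charges each column the square of the budget needed to reject it. A column can need a budget of order $W$ in a given scan, so we must show that this is rare. Fix $C$ and split the scans into $\tilde O(W/C)$ groups that are short enough for the second test. A column that survives the first test has its value in one of $O(W/C)$ unit intervals. Because of the Gumbel noise, it visits such an interval only logarithmically many times before it visits a slightly higher one. That visit then serves as a certificate for the rest of the group. So the column survives budget $C$ in only $\tilde O(W^2/C^2)$ scans, and its squared budgets sum to $\tilde O(W^2)$ over the entire run. The full proof is in Appendix A. ∎

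**Remark 1** (Matrix games). Theorem 1 can be used in other multiplicative-weights methods. For example, it finds an $\varepsilon$-equilibrium of an $m\times n$ zero-sum game in time $\tilde O(\sqrt{m+n}/\varepsilon^2+\varepsilon^{-3})$. See Appendix A.4.

## 5 Performance of the Sampler for $\ell_1$-Constrained Learning

We first treat general convex losses, then sparse linear regression, and finally show that the resulting rates are optimal.

### 5.1 General Convex Losses

**Assumption 1.** Each $\ell_i$ is convex with a $\beta$-Lipschitz derivative. Some minimizer $\theta^*$ of $F$ over the ball satisfies $\frac1m\sum_i\ell_i'(\langle x_i,\theta^*\rangle)^2\le\sigma^2$. The numbers $\beta$ and $\sigma$ are known.

No lower bound on curvature is required. This matters for the logistic loss, whose curvature on the ball can be as small as $e^{-B}$.

**Theorem 2** (Smooth losses). *Under Assumption 1, let $0<\varepsilon\le\beta B^2$ and*
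$$K=\frac{\beta B^2}{\varepsilon},\qquad N=\frac{B^2(\sigma^2+\beta\varepsilon)}{\varepsilon^2}.$$
*With probability at least $9/10$, a quantum algorithm finds an $\varepsilon$-minimizer with $\tilde O(K)$ nonzero entries in time*
$$\tilde O\big(\sqrt{dKN}+K\sqrt N+N\big).$$
*The failure probability can be lowered to $\rho$ at a further factor $\mathrm{poly}(1/\rho)$.*

*Main challenge and key ideas of the proof.* To apply Theorem 1 we need a method with $\tilde O(K)$ requests and total weight $\tilde O(\sqrt N)$. We run stochastic exponentiated gradient, but evaluate every gradient at the average of the vertices sampled so far. The derivative of the loss is a nonlinear function of a prediction that we can only estimate. Randomized telescoping removes the resulting bias at small expected cost. The details are in Appendix B. ∎

**Corollary 1** (Standard losses). *Let $B\ge2$ and $\varepsilon\le1/64$. In each row below, if $d\ge K$, an $\varepsilon$-minimizer can be found in the stated time.*

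| Loss | $K$ | Time |
|---|---|---|
| Logistic | $B^2/\varepsilon$ | $\tilde O(\sqrt d\,B^2/\varepsilon^{3/2})$ |
| Hinge, absolute, or any convex $1$-Lipschitz loss | $B^2/\varepsilon^2$ | $\tilde O(\sqrt d\,B^2/\varepsilon^{2})$ |
| Squared, with $2F^*\le\sigma^2$ and $4\sqrt\varepsilon\le\sigma\le B$ | $B^2/\varepsilon$ | $\tilde O(\sqrt d\,\sigma B^2/\varepsilon^{3/2})$ |

**Remark 2** (Size of the speedup). Classical exponentiated gradient (Kivinen and Warmuth, 1997) needs $\tilde O(N)$ examples (see Srebro et al., 2010), and hence time $\tilde O(dN)$. Our leading term is smaller by $\sqrt{d/K}$. This is the factor that Grover search saves when it lists $K$ marked items among $d$.

**Remark 3** (Dependence on the radius). For the squared loss with $|y_i|\le1$ we may take $\sigma=1$. The last row then improves on the rescaled bound of Chen and de Wolf (2023) by a factor $B^2/\sqrt\varepsilon$. At constant radius it meets their lower bound.

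### 5.2 Sparse Linear Regression

**Assumption 2.** We have $y=X\theta^\circ+e$, where $\theta^\circ$ is $k$-sparse, $\|\theta^\circ\|_1\le B$ and $\|e\|_m\le\sigma$. For some $\mu\in(0,1]$ and all $h\in\mathbb R^d$,
$$\|Xh\|_m^2\ge\mu\Big(\|h\|_2^2-\frac{\|h\|_1^2}{256k}\Big),\qquad\text{and}\qquad\Big\|\frac{X^\top e}{m}\Big\|_\infty\le\frac1{64}\sqrt{\frac{\mu\varepsilon}{k}}.$$
The parameters $k,B,\sigma,\mu$ are known.

The first inequality is a restricted eigenvalue condition. The second says that the target accuracy $\varepsilon$ lies above the statistical error.

**Theorem 3** (Sparse regression). *Under Assumption 2, put $\nu=1+\sigma^2/\varepsilon$ and suppose $d\ge k/\mu+\nu k^2$. With probability at least $9/10$, a quantum algorithm finds $\hat\theta$ with $\|X(\hat\theta-\theta^\circ)\|_m^2\le\varepsilon$ in time $\tilde O(k\sqrt{d\nu}/\mu)$.*

The proof, given in Appendix C, halves the radius repeatedly. Without noise, the time depends only polylogarithmically on $1/\varepsilon$.

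### 5.3 Optimality

**Theorem 4** (Lower bounds). *There is an absolute constant $C_*$ such that the following holds for all quantum algorithms with success probability at least $2/3$, already for $m$ polynomial in the other parameters.*

1. *For $B,\varepsilon,\sigma,K$ as in Corollary 1 and $d\ge C_*K$, finding an $\varepsilon$-minimizer takes $\Omega(\sqrt d\,B^2/\varepsilon^{3/2})$ queries for the logistic loss, $\Omega(\sqrt d\,B^2/\varepsilon^2)$ for each of the hinge and absolute losses, and $\Omega(\sqrt d\,\sigma B^2/\varepsilon^{3/2})$ for the squared loss.*
2. *For $d\ge C_*k$, $\sigma^2\ge64\varepsilon$, $B\ge4\sqrt{k\varepsilon}$ and $\mu=1/2$, the task of Theorem 3 takes $\Omega(k\sqrt d\,\sigma/\sqrt\varepsilon)$ queries.*

The proof is in Appendix D.

**Remark 4** (What is not covered). We do not claim optimality when $d$ is below the stated thresholds, or for regression with $\sigma^2\ll\varepsilon$. We also do not prove that the factor $1/\mu$ in Theorem 3 is necessary. The time bounds use a QRAM whose size can be comparable to the running time, although the query bounds need none.

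## 6 Conclusion

We determined the high-dimensional quantum complexity of $\ell_1$-constrained logistic regression, support vector machines and regression, up to logarithmic factors. The bounds are tight jointly in the dimension, the radius and the accuracy. They follow from a sampler that treats earlier searches as certificates, so that the squared cost of screening a feature, summed over the whole run, is that of one accurate evaluation.

---

# Supplementary Materials

## A Deferred Proofs in Section 4.3

Let $\delta_0$ be $\delta$ divided by a sufficiently large polynomial in the parameters. Each bad event below has probability $O(\delta_0)$, and there are polynomially many, so their union has probability at most $\delta$. When a subroutine is close in total variation to an ideal distribution, we couple the two and count disagreement as a bad event.

### A.1 Auxiliary Lemmas

The updates $(i_r,c_r)$ are stored in QRAM together with the prefix sums of $|c_r|$. This takes time $\tilde O(1)$ per update.

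**Lemma 1** (Estimation with a fixed error law). *Let $I$ be an interval of updates of total weight at most $w$, and let $\tau>0$. Given $j$, one can estimate $s=\sum_{r\in I}c_rA_{i_rj}$ in time $\tilde O(1+w/\tau)$. The error is within total variation distance $\delta_0$ of a law $\mathcal D_{w,\tau}$ on $[-\tau,\tau]$ that depends only on $w,\tau,\delta_0$.*

*Proof.* Choose $r\in I$ with probability $|c_r|/w$, by binary search in the prefix sums, and set a flag with probability $(1+\operatorname{sign}(c_r)A_{i_rj})/2$. With the remaining probability, set the flag by a fair coin. The flag is set with probability $P=(1+s/w)/2$, and Fact 1 gives the phase $e^{\mathrm iP}$.

We use a random shift, as in van Apeldoorn et al. (2023). Draw $\varphi$ uniformly from $[0,2\pi)$, run phase estimation on $e^{\mathrm i(P+\varphi)}$, and subtract $\varphi$. Since $P+\varphi$ is uniform modulo $2\pi$, the law of the error modulo $2\pi$ does not depend on $P$. With $\tilde O(1+w/\tau)$ uses of the phase, this error is at most $\min\{1,\tau/(2w)\}$ except with probability $\delta_0/2$. In that case there is no ambiguity modulo $2\pi$, because $P\in[0,1]$.

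Let $\mathcal D_{w,\tau}$ be the error law conditioned on this event and scaled by $2w$. The implementation error from Fact 1 can be made to contribute at most $\delta_0/2$. ∎

The next lemma adapts the recursion of Ambainis et al. (2023) to probabilistic tests and an unknown budget.

**Lemma 2** (Listing). *For each $C\in\{1,3,9,\dots\}$, let $\Phi_C$ be a quantum procedure of cost $\tilde O(C)$ that accepts or rejects an input $j\in[n]$. Suppose every $\Phi_C$ accepts every $j\in\mathcal M$ with probability at least $1-\delta_0$. Suppose also that, for a known $g\ge1$ and an unknown $Q$,*
$$\sum_j\Pr[\Phi_C\text{ accepts }j]\le g+Q^2/C^2\quad\text{for all }C.\tag{1}$$
*Then, except with probability $O(\delta_0)$, one can output a set of size $\tilde O(g)$ that contains $\mathcal M$, in time $\tilde O(\sqrt g\,(Q+\sqrt n))$.*

*Proof.* Put $H=\lceil\log_9n\rceil+1$ and $\zeta=1/(32H)$. If $n\le g/\zeta$, output $[n]$. Otherwise let $L\in[H]$ be the largest integer with $9^{L-1}\le\zeta n/g$.

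Fix a base budget $C_0$. Implement each filter as a unitary that is controlled on $j$ and has its own workspace. Define circuits $U_1,\dots,U_L$ as follows.

- $U_1$ prepares the uniform superposition over $j$ and applies $\Phi_{C_0}$.
- An outcome of $U_l$ is *alive* if all its $l$ filters accept. Let $q_l$ be the probability of this event.
- $U_{l+1}$ runs $U_l$ with one round of amplitude amplification on the alive outcomes, and then applies $\Phi_{3^lC_0}$.

The circuit $U_{l+1}$ makes three calls to $U_l$ or its inverse and does $\tilde O(3^lC_0)$ other work, including the reflections. So $U_l$ costs $\tilde O(l3^lC_0)$.

One round of amplification multiplies the alive component by $3-4q_l$. Hence $U_l$ yields an alive outcome with index $j$ with probability $\alpha_l\pi_l(j)$, where $\pi_l(j)$ is the product of the $l$ acceptance probabilities of $j$, and
$$\alpha_1=1/n,\qquad\alpha_{l+1}=(3-4q_l)^2\alpha_l\le9\alpha_l.$$
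By (1), for $l\le L$,
$$q_l\le\frac{9^{l-1}}n\Big(g+\frac{Q^2}{9^{l-1}C_0^2}\Big)\le\zeta+\frac{Q^2}{nC_0^2}.$$

Try $C_0=1,3,9,\dots$, estimating every $q_l$ to within $\zeta$ from $\tilde O(1)$ runs. Stop when all estimates are at most $3\zeta$. By the last display, this happens with $C_0\le\max\{1,3Q/\sqrt{\zeta n}\}$. At that point every $q_l\le4\zeta$, so
$$\alpha_L\ge\frac{9^{L-1}}n\Big(1-\frac{16\zeta}3\Big)^{2H}\ge\frac23\cdot\frac{\zeta}{9g}.$$
Every $j\in\mathcal M$ has $\pi_L(j)\ge3/4$, and therefore appears with probability at least $\zeta/(18g)$ in one run of $U_L$. Output the indices seen in $\lceil(18g/\zeta)\ln(n/\delta_0)\rceil$ runs. The total time is $\tilde O(g\sqrt{n/g}\,C_0)=\tilde O(\sqrt g(Q+\sqrt n))$. ∎

### A.2 Analysis of the Scans

For now, assume query access to a table of independent unit-mean exponential variables $E_{t,j}$. Row $t$ of the table is not read before scan $t$.

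Consider at most $R$ scans, interleaved adaptively with updates of total weight at most $W$. At scan $t$, let $s(t)$ be the scores and $w_t$ the weight so far. The scan comes with an offset $\lambda_t$ that is determined by the past. Define
$$\omega_j(t)=e^{s_j(t)-\lambda_t},\qquad v_j(t)=s_j(t)-\lambda_t+1-\ln E_{t,j}.$$
The *$C$-window* of scan $t$ consists of the scans $t'<t$ with $(t+w_t)-(t'+w_{t'})\le C$. Call $(j,t)$ *$C$-hard* if both of the following hold:

- $-2W/C\le v_j(t)<-4$;
- no $t'$ in the $C$-window satisfies $v_j(t)+1\le v_j(t')<-2$.

**Lemma 3** (Few hard pairs). *Except with probability $\delta_0$, for all $j$ and all $C\ge1$, the number of $t$ for which $(j,t)$ is $C$-hard is $\tilde O(W(R+W)/C^2)$.*

*Proof.* Fix $j$, a starting scan $t_0$, and an integer $a$ with $-2W-1<a\le-5$. Call a scan *low* if $v_j(t)\in[a,a+1)$ and *high* if $v_j(t)\in[a+2,a+3)$.

Given the past, $v_j(t)$ is a fixed number plus $-\ln E_{t,j}$. The latter has density $f(x)=e^{-x-e^{-x}}$, and $f(x+2)\ge e^{-2}f(x)$ for all $x$. So the conditional probabilities satisfy $P_t^{\rm high}\ge e^{-2}P_t^{\rm low}$.

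Let $Y_t=0$ if some scan in $[t_0,t]$ is high. Otherwise let $Y_t=(1+e^{-2})^{r}$, where $r$ is the number of low scans in $[t_0,t]$. Then $Y_{t_0-1}=1$ and
$$\mathbb E[Y_t\mid\text{past}]=Y_{t-1}\big(1+e^{-2}P_t^{\rm low}-P_t^{\rm high}\big)\le Y_{t-1}.$$
By the maximal inequality for nonnegative supermartingales, $\Lambda$ low scans occur before any high one with probability at most $(1+e^{-2})^{-\Lambda}$. Choose $\Lambda=O(\log(2nRW/\delta_0))$ so that, except with probability $\delta_0$, this happens for no triple $(j,t_0,a)$.

Now fix $j$ and $C$. Hard pairs exist only if $C\le W$. Group the scans by the value of $\lfloor(t+w_t)/C\rfloor$. There are at most $1+(R+W)/C\le(R+2W)/C$ groups. Each is an interval, and the $C$-window of a scan contains all earlier scans of its group.

If $(j,t)$ is hard and $a=\lfloor v_j(t)\rfloor$, then no earlier scan $t'$ of its group is high for $a$. Indeed, such a scan would satisfy
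$$v_j(t)+1<a+2\le v_j(t')<a+3\le-2.$$
So each group contains at most $\Lambda$ hard scans for each $a$. At most $2W/C$ values of $a$ are possible, which gives at most $2\Lambda W(R+2W)/C^2$ hard scans in total. ∎

**Proposition 1** (Scans). *Suppose $\sum_j\omega_j(t)\le\kappa$ at every scan, for a known $\kappa\ge\ln(1/\delta_0)$. There are a number $\gamma\in[1/e,e]$ and a procedure with the following behavior, up to bad events. Given the past, scan $t$ returns a multiset in which the multiplicities of the columns are independent Poisson variables with means $\gamma\omega_j(t)$. All scans together take time*
$$\tilde O\big((R+W)\sqrt{n\kappa R}+\kappa RW\big).$$

*Proof.* Scan $t$ computes and stores a sorted list $\mathcal L_t$ with
$$\{j:v_j(t)\ge0\}\subseteq\mathcal L_t\subseteq\{j:v_j(t)\ge-2\}.\tag{2}$$
Assume inductively that (2) holds for the earlier scans.

*Step 1: the filter.* On input $j$, the filter $\Phi_C$ runs two tests and accepts if neither rejects.

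- (a) Estimate $v_j(t)$ to within $W/C$. Reject if the estimate is below $-W/C$.
- (b) For every $t'$ in the $C$-window, estimate $v_j(t')-v_j(t)$ to within $1/2$. Reject if the estimate is at least $1/2$ for some $t'$ with $j\notin\mathcal L_{t'}$.

Test (a) costs $\tilde O(C)$ by Lemma 1. In test (b), the window has at most $C$ scans, whose offsets, table entries and lists are looked up directly. It remains to estimate the score differences. Split the gaps between consecutive scans into dyadic blocks, counting backward from $t$. Every $s_j(t)-s_j(t')$ is a sum over at most $\log_2(2C)$ blocks. Estimate the increment over each block to within $1/(2\log_2(2C))$. One dyadic level has at most $C$ blocks, of total weight at most $C$, so test (b) also costs $\tilde O(C)$. We make all these estimates correct simultaneously with probability at least $1-\delta_0$.

Suppose the estimates are correct. Rejection by (a) implies $v_j(t)<0$. Rejection by (b) implies $v_j(t)\le v_j(t')<0$, by (2). So every column with $v_j(t)\ge0$ is accepted.

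Conversely, suppose $v_j(t)<-4$ and $(j,t)$ is not $C$-hard. If $v_j(t)<-2W/C$, then (a) rejects. Otherwise some $t'$ in the window has $v_j(t)+1\le v_j(t')<-2$. Then $j\notin\mathcal L_{t'}$ by (2), and (b) rejects.

*Step 2: the list.* The events $v_j(t)\ge-4$, that is, $E_{t,j}\le e^5\omega_j(t)$, are independent given the past. Their probabilities sum to at most $e^5\kappa$. By a Chernoff bound, at most $2e^5\kappa$ of them occur, up to a bad event.

Let $h_t(C)$ count the $C$-hard columns at scan $t$, and put $Q_t^2=\max_CC^2h_t(C)$, where $C$ ranges over powers of $3$. By Step 1, condition (1) holds with $Q=Q_t$ and $g=2e^5\kappa+1$, since $n\delta_0\le1$. Lemma 2 returns $\tilde O(\kappa)$ candidates that include every $j$ with $v_j(t)\ge0$. Estimate each candidate's value to within $1$, and keep it if the estimate is at least $-1$. This gives (2).

*Step 3: the sample.* For every column, imagine a unit-rate Poisson process on $(0,\infty)$ whose first point is $E_{t,j}$. Give each point $x$ an independent mark $\xi\sim\mathcal D_{W,1}$, and retain it if $x\le\omega_j(t)e^\xi$. By Poisson thinning, the numbers of retained points are independent Poisson variables with means $\gamma\omega_j(t)$, where $\gamma=\mathbb Ee^\xi$.

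A retained point satisfies $E_{t,j}\le x\le e\,\omega_j(t)$. So its column has $v_j(t)\ge0$ and lies in $\mathcal L_t$. It therefore suffices to simulate the listed columns.

For each listed column, estimate the score to within $1$, obtaining $\tilde s_j$. Generate its points up to $e^{\tilde s_j+2-\lambda_t}$, a number between $e\,\omega_j(t)$ and $e^3\omega_j(t)$. For each point $x$, draw a fresh estimate $\hat s_j$ from Lemma 1 with $(w,\tau)=(W,1)$, and retain $x$ if $x\le e^{\hat s_j-\lambda_t}$. This is exactly the rule above. Up to a bad event, $O(\kappa)$ points are generated.

*Step 4: the time.* Scan $t$ costs $\tilde O(\sqrt\kappa(Q_t+\sqrt n)+\kappa W)$. Summing Lemma 3 over the columns and over the $O(\log2W)$ relevant budgets gives $\sum_tQ_t^2=\tilde O(nW(R+W))$. By Cauchy–Schwarz, $\sum_tQ_t=\tilde O((R+W)\sqrt{nR})$. The stated bound follows. ∎

### A.3 Proof of Theorem 1

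Put $L=\lceil e^4\ln(1/\delta_0)\rceil$, $P=L\lceil T/W\rceil$ and $\kappa=4eP$. A *pool* consists of $P$ independent samples from the Gibbs distribution at the time it is built.

*Building a pool.* We find a suitable offset by annealing. Let $I=\lceil\log_2W\rceil$ and
$$Z_i=\sum_j\exp(2^{i-I}s_j),\qquad i=0,\dots,I.$$
Each level $i$ has its own copy of the procedure in Proposition 1, run on the scores $2^{i-I}s$. These copies persist from one pool to the next.

We enter level $i$ with a number $u_i$, stored through its logarithm, that satisfies
$$Z_i\le u_i\le64e^4nZ_i.\tag{3}$$
Since $|2^{-I}s_j|\le1$, we may take $u_0=en$. At level $i$, run scans with $e^{-\lambda}=2^r/u_i$ for $r=0,1,\dots$, until one returns at least $P$ points.

The total intensity $\Omega=2^rZ_i/u_i$ starts at most $1$ and doubles with each scan. The number of returned points is Poisson with mean $\gamma\Omega$. Up to events of probability $e^{-P/6}\le\delta_0$, this number is below $P$ if $\Omega\le P/(2e)$, and at least $P$ if $\Omega\ge2eP$. So every scan has $\Omega\le\kappa$, there are $O(\log(nP))$ scans, and the last has $\Omega>P/(2e)$.

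For the last value of $r$, the number $\hat Z=\kappa u_i/2^r$ therefore lies in $[Z_i,8e^2Z_i]$. Since $Z_{i+1}\le Z_i^2\le nZ_{i+1}$, the choice $u_{i+1}=\hat Z^2$ preserves (3).

At level $I$, shuffle the points of the last scan and keep the first $P$. The stopping rule depends only on the numbers of points. Given their number, the shuffled points are independent with law proportional to $e^{s_j}$. So they form a pool.

*Answering a request.* Build a new pool if there is none, if the current one has served $\lceil T/W\rceil$ requests, or if more than one unit of weight has arrived since it was built. Then assign $L$ unused pool elements to the request.

Let $\Delta_j\in[-1,1]$ be the change of $s_j$ since the pool was built. For each assigned element $j$ in turn, obtain $\hat\Delta_j$ from Lemma 1 with $w=\tau=1$, and accept $j$ with probability $e^{\hat\Delta_j-2}$. Return the first accepted element.

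The error law does not depend on $j$, so the acceptance probability is proportional to $e^{\Delta_j}$. It is also at least $e^{-4}$. Hence some element is accepted except with probability $\delta_0$, and the answer has the current Gibbs law. Unused pool elements are independent of the answers, so this holds for an adaptive user.

*Running time.* At most $\min\{T,3W\}$ pools are built, and their number times $\lceil T/W\rceil$ is at most $6T$. At each level, the number $R$ of scans thus satisfies $R=\tilde O(W)$ and $\kappa R=\tilde O(T)$. Proposition 1 bounds the time for all scans by $\tilde O(W\sqrt{nT}+WT)$. Updates and rejection steps add $\tilde O(M+T)$.

Finally, stop the algorithm if it exceeds this bound, which happens only on a bad event. Then remove the random table by Fact 2, applied to the user and the sampler together. ∎

### A.4 Proof of Remark 1

We use the standard regret bound for multiplicative weights, which follows from Hoeffding's lemma. If $p_r(j)\propto\exp(-\eta\sum_{r'<r}f_{r'}(j))$ on $[n]$, then for every distribution $p^*$,
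$$\sum_r\langle f_r,p_r-p^*\rangle\le\frac{\ln n}\eta+\frac\eta2\sum_r\|f_r\|_\infty^2.\tag{4}$$
As in Grigoriadis and Khachiyan (1995), let both players sample an action in each round and update on the opponent's action. Take $\eta=\varepsilon/20$ and $T=\lceil\ln(2mn)/\eta^2\rceil$ rounds. Add (4) for the two players. The terms containing their current distributions cancel in expectation, so the empirical strategies have expected duality gap at most $2\eta$. Now apply Markov's inequality, and Theorem 1 with $W=\eta T$. ∎

## B Deferred Proofs in Section 5.1

Put $G=\sqrt{\sigma^2+\beta\varepsilon}$, so that $\sqrt N=GB/\varepsilon$ and $N\ge K\ge1$. Let $n=2d$ and $A=[X,-X]$. List the vertices $z_1,\dots,z_n$ of the ball so that $\langle x_i,z_j\rangle=BA_{ij}$.

### B.1 Estimating Derivatives

The next lemma uses randomized telescoping (Rhee and Glynn, 2015), which Sidford and Zhang (2023) applied to quantum mean estimation.

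**Lemma 4.** *Let $\theta$ be $0$ or the average of a stored list of vertices. Given $i$, put $a=\langle x_i,\theta\rangle$. Up to the bad events of Lemma 1, one can compute in expected time $\tilde O(1+\beta B/G)$ a number $c$ with*
$$|c-\ell_i'(a)|\le4G,\qquad|\mathbb Ec-\ell_i'(a)|\le\varepsilon/B.$$

*Proof.* Lemma 1, applied to $A^\top$ with $w=B$, gives an estimate $\hat a_l$ with error at most $2^{-l}G/\beta$ in time $\tilde O(1+2^l\beta B/G)$. Let $L=1+\lceil\log_2\sqrt N\rceil$. Choose a level $l\in[L]$ with probability $2^{-l}$, and return
$$c=\ell_i'(\hat a_0)+2^l\big(\ell_i'(\hat a_l)-\ell_i'(\hat a_{l-1})\big).$$
With the remaining probability, return $\ell_i'(\hat a_0)$.

The deviation from $\ell_i'(a)$ is at most $G+3G$. The expectation telescopes to $\mathbb E\ell_i'(\hat a_L)$, which is within $2^{-L}G\le\varepsilon/B$ of $\ell_i'(a)$. Each level contributes $\tilde O(1+\beta B/G)$ to the expected time. ∎

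### B.2 Proof of Theorem 2

The outer loop follows the game view of Frank–Wolfe (Abernethy and Wang, 2017) and is related to anytime online-to-batch conversion (Cutkosky, 2019). Set
$$T=\lceil K\rceil,\qquad b=\lceil N/T\rceil,\qquad H=1+\ln T,\qquad\eta=\frac{\varepsilon}{6HBG^2}.$$
Start a Gibbs sampler for $A$, and let $\theta_0=0$. Round $t\in[T]$ proceeds as follows.

1. Make $b$ steps. In each, draw a uniform row $i$, compute $c$ from Lemma 4 at $\theta_{t-1}$, and issue the update $(i,-\eta c)$.
2. Just before one of these steps, chosen uniformly and independently in advance, request a sample $j_t$.
3. Set $\theta_t=(1-1/t)\theta_{t-1}+z_{j_t}/t$.

There are $T$ requests and $M=Tb\le3N$ updates. We first analyze this method with an exact sampler. Let $e_t=\mathbb EF(\theta_t)-F^*$ for $t\ge1$, and set $e_0=\beta B^2/2$ by convention.

*Second moments.* A convex function with $\beta$-Lipschitz derivative satisfies
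$$(\ell'(a)-\ell'(a^*))^2\le2\beta\big(\ell(a)-\ell(a^*)-\ell'(a^*)(a-a^*)\big).$$
Average over the rows and use $\langle\nabla F(\theta^*),\theta-\theta^*\rangle\ge0$. For $\theta$ in the ball, this gives
$$\frac1m\sum_i\big(\ell_i'(\langle x_i,\theta\rangle)-\ell_i'(\langle x_i,\theta^*\rangle)\big)^2\le2\beta(F(\theta)-F^*).$$
At $\theta=0$, the left side is also at most $\beta^2B^2=2\beta e_0$. Together with Lemma 4, every step of round $t$ satisfies
$$\mathbb Ec^2\le3\big(16G^2+\sigma^2+2\beta e_{t-1}\big)\le51G^2+6\beta e_{t-1}.\tag{5}$$

*One round.* Let $g_t=\nabla F(\theta_{t-1})$. We have $|\langle x_i,\theta_t-\theta_{t-1}\rangle|\le2B/t$, so smoothness gives
$$tF(\theta_t)\le tF(\theta_{t-1})+\langle g_t,z_{j_t}-\theta_{t-1}\rangle+2\beta B^2/t.$$
Convexity gives $F(\theta_{t-1})+\langle g_t,\theta^*-\theta_{t-1}\rangle\le F^*$. Combining the two inequalities,
$$te_t-(t-1)e_{t-1}\le\mathbb E\langle g_t,z_{j_t}-\theta^*\rangle+2\beta B^2/t.\tag{6}$$

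Write $\theta^*=\sum_jp^*(j)z_j$ for a distribution $p^*$. For step $r$, let $p_r$ be the Gibbs distribution before that step, and put $f_r(j)=c_rA_{i_rj}$. The updates of a round do not depend on the position or the answer of its request. The bias of $c_r$ is at most $\varepsilon/B$, and the ball has $\ell_1$ diameter $2B$. Hence
$$\mathbb E\langle g_t,z_{j_t}-\theta^*\rangle\le\frac Bb\sum_{r\text{ in round }t}\mathbb E\langle f_r,p_r-p^*\rangle+2\varepsilon.$$

*Summing the rounds.* Sum (6) over the first $t$ rounds, and apply (4) and (5):
$$te_t\le\frac{B\ln n}{b\eta}+\frac{\eta B}2\sum_{u=0}^{t-1}(51G^2+6\beta e_u)+2\varepsilon t+2\beta B^2H.$$
Our parameters satisfy
$$\frac B{b\eta}\le6H\varepsilon T,\qquad\frac{51\eta BG^2}2\le5\varepsilon,\qquad3\eta B\beta\le\frac1{2H},\qquad\beta B^2\le\varepsilon T.$$
With $\Gamma=\varepsilon T(6H\ln n+2H+8)$, it follows that
$$te_t\le\Gamma+\frac1{2H}\sum_{u=1}^{t-1}e_u.$$
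Since $\sum_{u\le T}1/u\le H$, induction gives $e_t\le2\Gamma/t$. In particular, $e_T=O(\varepsilon\log(2K)\log(2d))$.

*Running time.* The same bound gives $\sum_{u<T}e_u=\tilde O(\varepsilon T)$. By (5), $\sum_r\mathbb Ec_r^2=\tilde O(MG^2)$. So the expected total weight is at most
$$\eta\Big(M\sum_r\mathbb Ec_r^2\Big)^{1/2}=\tilde O(\eta MG)=\tilde O(\sqrt N).$$
The expected time spent in Lemma 4 is $\tilde O(N+N\beta B/G)=\tilde O(N+K\sqrt N)$. Abort if the weight or this time exceeds $4/\rho$ times its bound. By Markov's inequality, each abort has probability at most $\rho/4$.

Now use Theorem 1 with $W=\tilde O(\sqrt N/\rho)$, and make all bad events have total probability at most $\rho/4$. For constant $\rho$, the sampler takes time $\tilde O(\sqrt{dKN}+K\sqrt N+N)$.

Finally, run the whole method with $\varepsilon$ replaced by $\rho\varepsilon/(C\log^2(2dK/\rho))$, for a large constant $C$. This increases $K$ and $N$ by factors $\mathrm{poly}(1/\rho)\cdot\tilde O(1)$ and makes $e_T\le\rho\varepsilon/4$. By Markov's inequality and a union bound, the output is an $\varepsilon$-minimizer with probability at least $1-\rho$. It has at most $T$ nonzero entries. ∎

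### B.3 Proof of Corollary 1

If $\sigma\le\beta B$, then $N\le2K^2$. For $d=\Omega(K)$, the bound of Theorem 2 is then $\tilde O(\sqrt{dKN})$.

For the logistic loss, take $\beta=\sigma=1$. For the squared loss, take $\beta=1$ and note that the mean squared derivative at $\theta^*$ equals $2F^*$.

For a convex $1$-Lipschitz loss, use $\bar\ell_i(a)=\frac1{2\varepsilon}\int_{-\varepsilon}^\varepsilon\ell_i(a+u)\,du$. This function is convex and satisfies $\ell_i\le\bar\ell_i\le\ell_i+\varepsilon/2$. Its derivative $(\ell_i(a+\varepsilon)-\ell_i(a-\varepsilon))/(2\varepsilon)$ is bounded by $1$ and is $(1/\varepsilon)$-Lipschitz. Apply Theorem 2 with $\sigma=1$, $\beta=1/\varepsilon$ and accuracy $\varepsilon/2$. Both $K$ and $N$ are then $O(B^2/\varepsilon^2)$. ∎

## C Deferred Proofs in Section 5.2

*Proof of Theorem 3.* We use restarts as in Agarwal et al. (2012) and Juditsky et al. (2023). A stage starts with a $k$-sparse center $\bar\theta$ and a number $\Delta\ge\varepsilon$ such that
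$$\|\bar\theta-\theta^\circ\|_1\le B':=8\sqrt{k\Delta/\mu}.$$
Initially $\bar\theta=0$ and $\Delta=4^J\varepsilon$, where $J\ge0$ is the least integer for which $B'\ge B$.

Apply Theorem 2 to $F(\theta)=\frac12\|X\theta-y\|_m^2$ over the ball of radius $B'$ around $\bar\theta$. This amounts to using the labels $y_i-\langle x_i,\bar\theta\rangle$. Take accuracy $\Delta/4$ and failure probability $1/(10(J+1))$. The ball contains $\theta^\circ$, so Assumption 1 holds with $\beta=1$ and the given $\sigma$.

Let $\theta$ be the output and $h=\theta-\theta^\circ$. Then $\|h\|_1\le2B'$, and
$$\tfrac12\|Xh\|_m^2=F(\theta)-F(\theta^\circ)+\Big\langle\frac{X^\top e}m,h\Big\rangle\le\frac\Delta4+\frac{2B'}{64}\sqrt{\frac{\mu\Delta}k}=\frac\Delta2.$$
If $\Delta=\varepsilon$, return $\theta$. Otherwise, Assumption 2 gives
$$\|h\|_2^2\le\frac\Delta\mu+\frac{4B'^2}{256k}=\frac{B'^2}{32k}.$$
Let $\theta'$ keep the $k$ entries of $\theta$ that are largest in magnitude. Then $\|\theta'-\theta^\circ\|_2\le2\|h\|_2$, so
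$$\|\theta'-\theta^\circ\|_1\le2\sqrt{2k}\,\|h\|_2\le B'/2.$$
The next stage can therefore start with $\theta'$ and $\Delta/4$.

In each stage, $K=256k/\mu$ and $N\le4K\nu$. Computing a shifted label takes time $\tilde O(k)$ per update. So a stage costs
$$\tilde O\Big(\frac{k\sqrt{d\nu}}\mu+\Big(\frac k\mu\Big)^{3/2}\sqrt\nu+\frac{\nu k^2}\mu\Big).$$
The first term dominates when $d\ge k/\mu+\nu k^2$, and the number of stages is logarithmic. ∎

## D Deferred Proofs in Section 5.3

For $0<p\le1/2$, the *planted distribution* chooses a uniform $k$-subset $S\subseteq[d]$. It then fills $X$ with independent signs, of mean $p$ in the columns of $S$ and mean $0$ elsewhere. Chen and de Wolf (2023) prove a lower bound for recovering most of such a set. We need a version for weak correlation, which we obtain from the adversary method (Ambainis, 2002).

**Lemma 5.** *For every $c_0\in(0,1]$ there is $c_1>0$ such that the following holds for all $m$ and all $d\ge k/c_1$. Suppose that, with probability at least $1/2$ under the planted distribution, an algorithm outputs $\theta\ne0$ with*
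$$\sum_{j\in S}\theta_j\ge c_0\sqrt k\,\|\theta\|_2.$$
*Then it makes at least $c_1\sqrt{dk}/p$ queries.*

*Proof.* Let $\hat S=\{j:\theta_j\ge c_0\|\theta\|_2/(2\sqrt k)\}$, with $\hat S=\emptyset$ if $\theta=0$. Always $|\hat S|\le4k/c_0^2$. On success, $\sum_{j\in S\cap\hat S}\theta_j\ge c_0\sqrt k\|\theta\|_2/2$, so Cauchy–Schwarz gives $|S\cap\hat S|\ge c_0^2k/4$.

Choose $J$ uniformly from $S$. Form $X'$ by changing each $+1$ in column $J$ to $-1$, independently with probability $p/(1+p)$. This makes the column unbiased. Given $X'$ and $S\setminus\{J\}$, the index $J$ is therefore uniform on the other $d'=d-k+1$ columns.

It follows that $J\in\hat S$ has probability at least $c_0^2/8$ on input $X$. On input $X'$, its probability is at most $4k/(c_0^2d')\le c_0^2/16$, if $c_1$ is small. Defer all measurements, and let $\psi_X,\psi_{X'}$ be the states of the algorithm. Probabilities of an event differ by at most $2\|\psi_X-\psi_{X'}\|$, so the final states satisfy $\mathbb E\|\psi_X-\psi_{X'}\|\ge c_0^2/32$. Hence $\mathbb E\operatorname{Re}\langle\psi_X,\psi_{X'}\rangle$ falls from $1$ to at most $1-c_0^4/2048$.

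Let $\Pi_{ij}$ project onto queries of entry $(i,j)$, and let $D_{ij}$ indicate that $X_{ij}\ne X'_{ij}$. We have
$$\mathbb E[D_{ij}\mid X]\le p/k,\qquad\mathbb E[D_{ij}\mid X']\le p/d'.$$
The second bound holds because a $-1$ in column $J$ of $X'$ was changed with conditional probability $p$. By Cauchy–Schwarz, one query changes the expected inner product by at most
$$2\,\mathbb E\sum_{i,j}D_{ij}\|\Pi_{ij}\psi_X\|\,\|\Pi_{ij}\psi_{X'}\|\le2\sqrt{\frac pk\cdot\frac p{d'}}.$$
The lemma follows. ∎

*Proof of Theorem 4, part 1.* Fix $S$. Let $x$ be a random planted row and $a=\langle x,\theta\rangle$. Then $\mathbb Ea=p\sum_{j\in S}\theta_j$, which is at most $pB$ on the ball.

For an independent copy $x'$, the variables $x_j-x_j'$ are symmetric and satisfy $\mathbb E|x_j-x_j'|\ge3/4$. Jensen's and Khintchine's inequalities give
$$\mathbb E|a|\ge\tfrac12\mathbb E|\langle x-x',\theta\rangle|\ge\tfrac3{8\sqrt2}\|\theta\|_2\ge\tfrac14\|\theta\|_2.$$
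By Lemma 5 with $c_0=1/800$, it thus suffices to show that the output satisfies
$$\mathbb Ea>0\qquad\text{and}\qquad\mathbb Ea\ge\tfrac1{200}\,p\sqrt k\;\mathbb E|a|.\tag{7}$$

Let $\bar F$ be the population loss. By Hoeffding's inequality and a net of the ball, polynomially many rows ensure $\sup|F-\bar F|\le\varepsilon/2$ with probability at least $9/10$. So with probability above $1/2$, the output is a $2\varepsilon$-minimizer of $\bar F$. We compare it with $\theta^\circ=(B/k)\mathbf 1_S$, whose prediction has mean $pB$ and variance at most $B^2/k$.

*Logistic loss.* Take labels $1$, $k=\lceil B^2/\varepsilon\rceil$ and $p=8\varepsilon/B$, so that $p\sqrt k\le12\sqrt\varepsilon$. The loss equals $\ln2-a/2+\ln\cosh(a/2)$. Since $\ln\cosh u\le u^2/2$,
$$\bar F(\theta^\circ)\le\ln2-4\varepsilon+(64\varepsilon^2+\varepsilon)/8\le\ln2-3\varepsilon.$$
The output therefore satisfies $\mathbb Ea\ge2\varepsilon$ and $\mathbb E\ln\cosh(a/2)\le pB/2=4\varepsilon$. Jensen's inequality and $\cosh u\ge1+u^2/2$ give $\mathbb E|a|\le8\sqrt\varepsilon$. This proves (7).

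*Absolute loss.* Take labels $4\varepsilon$, $k=\lceil B^2/\varepsilon^2\rceil$ and $p=4\varepsilon/B$, so that $p\sqrt k\le6$. Here $\bar F(\theta^\circ)\le\varepsilon$, so the output satisfies $\mathbb E|a-4\varepsilon|\le3\varepsilon$. Thus $\mathbb Ea\ge\varepsilon$ and $\mathbb E|a|\le7\varepsilon$, which proves (7).

*Squared loss.* Take labels $\sigma$, $k=\lceil B^2/\varepsilon\rceil$ and $p=4\varepsilon/(\sigma B)$, so that $p\sqrt k\le6\sqrt\varepsilon/\sigma$. The promise $2F^*\le\sigma^2$ holds because $F(0)=\sigma^2/2$. We have $\bar F=\sigma^2/2-\sigma\mathbb Ea+\mathbb E[a^2]/2$, and $\sigma^2\ge16\varepsilon$ gives $\bar F(\theta^\circ)\le\sigma^2/2-3\varepsilon$. So the output satisfies $\mathbb Ea\ge\varepsilon/\sigma$ and $\mathbb E[a^2]\le2\sigma pB=8\varepsilon$. This proves (7).

*Hinge loss.* Take $k=\lceil B^2/\varepsilon^2\rceil$ and $p=32\varepsilon/B$, so that $p\sqrt k\le46$. Use $d-1$ planted columns and one extra feature with coefficient $1-u$. Replace each row $x$ by the three rows $(1,x/4)$, $(1,-x/4)$ and $(-1,x)$, all with label $1$. A query to this matrix costs $O(1)$ queries to $X$. The three losses sum to
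$$(u-a/4)_++(u+a/4)_++(2-u-a)_+\ \ge\ 2+|a|/4-a.$$
At $u=0$, the sum is at most $2+|a|/4-a+a^2/8$.

The point with $u=0$ and planted coefficients $\theta^\circ/2$ is feasible, since $B\ge2$. There $\mathbb Ea=16\varepsilon$, $\mathbb E|a|\le17\varepsilon$ and $\mathbb E[a^2]\le257\varepsilon^2$, so $3\bar F\le2-10\varepsilon$. The output therefore has $3\bar F<2$. This forces $\mathbb Ea>\mathbb E|a|/4$, which proves (7).

In all four cases $p\le1/2$, and $\sqrt{dk}/p$ has the claimed order. ∎

*Proof of Theorem 4, part 2.* Take labels $\sigma$ and $p=4\sqrt\varepsilon/(\sigma\sqrt k)$, so that $kp^2\le1/4$. The matrix $\mathbb E\,xx^\top$ has smallest eigenvalue at least $3/4$. The population least-squares solution is
$$\theta^\circ=\frac{\sigma p}{1+(k-1)p^2}\mathbf 1_S.$$
It satisfies $\|\theta^\circ\|_1\le4\sqrt{k\varepsilon}$ and $\|\theta^\circ\|_2\ge\frac{16}5\sqrt\varepsilon$. Its residual is orthogonal to every feature and has second moment at most $\sigma^2-\varepsilon$.

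By Hoeffding's inequality, polynomially many rows ensure, with probability at least $9/10$, that $X^\top X/m\succeq I/2$ and that Assumption 2 holds with $\mu=1/2$. A correct output then satisfies
$$\|\hat\theta-\theta^\circ\|_2\le\sqrt{2\varepsilon}\le\|\theta^\circ\|_2/2.$$
Hence $\sum_{j\in S}\hat\theta_j\ge\frac13\sqrt k\,\|\hat\theta\|_2$. Lemma 5 gives the bound $\Omega(\sqrt{dk}/p)=\Omega(k\sqrt d\,\sigma/\sqrt\varepsilon)$. ∎
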